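# SUNSPOTS AND THE LIMITS OF THE SINE WAVE TEST

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the eigenvalue test of Pęski and Szentes for stationary equilibria of large population dynamic games survives when plans may depend on a payoff-irrelevant public signal, modeled as a finite irreducible Markov chain. It does not, however rare the revisions. In a game with two types, all eigenvalues equal $-1$ at all frequencies, yet the best response dynamic leads from arbitrarily near the stationary equilibrium to a sunspot equilibrium. For regular equilibria that pass the test, we give a sufficient and almost necessary condition for stability under a signal and rare revisions. It holds when the test matrices have uniformly negative definite Hermitian parts. If instead one Hermitian part has a positive eigenvalue, we construct a game whose matrices are unitarily equivalent to the given ones at every frequency, up to an added block $-I$, and whose equilibrium is unstable under every nontrivial signal at every revision rate.

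## 1. Introduction

The stability of an equilibrium depends on what the players are allowed to try. Pęski and Szentes (2013) study stability in dynamic games with a continuum of agents whose types change over time. Each agent holds a plan for the whole future, and at Poisson dates she replaces it with a best response to the plans of the others. To first order, the response to a sine wave is a sine wave of the same frequency, so each frequency $\omega$ has its own matrix $K(\omega)$. Their main theorem says that a stationary equilibrium is stable under rare revisions if the eigenvalues of these matrices have real parts that are negative and bounded away from zero. We call this condition the *sine wave test*.

Their plans depend only on the date and the agent's own type. We let plans depend also on a public signal that affects neither payoffs nor transitions, and we ask how much of the theorem remains.

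The difference comes from news. A sine wave is foreseen, so agents can prepare for each of its swings. A change in the signal is a surprise, and the reaction can begin only afterwards. If an equilibrium is held in place by the agents' preparations, sine waves need not reveal its weakness.

We have three results. The first is an example with two types in which every eigenvalue of every $K(\omega)$ equals $-1$, as it would if the agents did not interact. A two-state signal nevertheless makes the equilibrium unstable at every revision rate, and play converges to a sunspot equilibrium.

The second result identifies what the test misses. For a regular equilibrium that passes the test, stability under a nontrivial signal and rare revisions is decided, apart from a borderline case, by the eigenvalues of an operator on reactions to news. The operator does not depend on the signal.

The third and main result determines how far the frequency-by-frequency method can be rescued. With rare revisions, uniform negative definiteness of $K(\omega)+K(\omega)^*$ is sufficient under every signal. Conversely, take *any* regular equilibrium that passes the test and for which one of these Hermitian matrices has a positive eigenvalue. We build a twin of it that every nontrivial signal destabilizes at every revision rate. At each frequency the twin has the same matrix, up to an orthonormal change of basis and an added block $-I$. Thus no condition on eigenvalues, singular values or other unitary invariants of the individual matrices that ignores such a block can certify the original equilibrium.

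The results have limits. We treat the best response dynamic, not the learning dynamic of Pęski and Szentes. We assume three derivatives where they assume two. The twin may have many more types and actions than the original game.

With a single type, the dynamic runs separately after each signal history, so the signal has no effect on stability. The closest earlier work is instead in macroeconomics. Woodford (1990) shows that learning can converge to a sunspot equilibrium, and Evans and Honkapohja (1994) distinguish stability within a class of forecasting rules from stability within a larger class. Azariadis and Guesnerie (1986) tie sunspots to deterministic cycles. Gauthier (2003) and McCallum (2007) relate determinacy to stability under learning. These papers study forecasting rules and equilibrium sets rather than the revision of plans.

Our news operator is a sequence-space Jacobian in the sense of Auclert et al. (2021). That such an operator can have eigenvalues which its frequency matrices lack goes back to Gohberg and Krein (1960). Onatski (2006) and Al-Sadoon (2018) apply this theory to determinacy. There the extra eigenvalues matter only in the nongeneric case in which one is exactly zero. For stability they matter throughout a half-plane.

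Section 2 sets out the model, Section 3 gives the example, and Section 4 defines the operators. Sections 5 and 6 state the two theorems, and Section 7 concludes. The theorems are proved in the Appendix.

## 2. Model

**2.1. Dynamic game.** Time is continuous and the discount rate is $r>0$. Types lie in a finite set $\Theta$, and actions in a closed convex set $A\subseteq\mathbb R^d$. Against an opponent of type $\phi$ who plays $b$, an agent of type $\theta$ who plays $a$ earns the flow $g(a,\theta,b,\phi)$ and moves to $\theta'\ne\theta$ at rate $\gamma(\theta';a,\theta,b,\phi)\ge 0$. Both quantities are averaged over the population.

The $\theta$-coordinate of the vector $\gamma(a,\theta,b,\phi)\in\mathbb R^\Theta$ is chosen so that the coordinates sum to zero. Let $\Phi$ be the span of these vectors. The functions $g$ and $\gamma$ are bounded and have bounded continuous derivatives up to order three.

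A *generalized action* is an element of $A^\Theta\subseteq\mathcal A=(\mathbb R^d)^\Theta$. For generalized actions $\alpha,\alpha'$, type distributions $v,v'$ and values $V\in\mathbb R^\Theta$, put
$$G(\alpha,v;\alpha',v')=\sum_{\theta,\phi}\gamma(\alpha(\theta),\theta,\alpha'(\phi),\phi)\,v(\theta)v'(\phi),$$
$$H_\theta(a;\alpha,v,V)=\sum_\phi v(\phi)\,[g+V\cdot\gamma](a,\theta,\alpha(\phi),\phi).$$

**2.2. Signals and plans.** A *signal* is an irreducible finite-state Markov chain $Z$ with a given initial state. It is exogenous, and everybody observes it. It is *nontrivial* if it has at least two states. The trivial signal gives the model of Pęski and Szentes.

A *history* of length $t$ is a path of $Z$ on $[0,t]$. A *plan* $\sigma$ is a bounded measurable map from histories to generalized actions. We write $\sigma_t$ for its value at a history of length $t$, $E_t$ for the expectation over continuations of that history, and $\|\sigma\|$ for the supremum over all histories.

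The population consists of cohorts $c$ with distribution $\mu$. A profile $w=(w_c)$ of plans has norm $(\int\|w_c\|^2d\mu)^{1/2}$, and profiles of type distributions are normed in the same way. Along each history,
$$\dot v_{ct}=\int G(w_{ct},v_{ct};w_{c't},v_{c't})\,d\mu(c').\tag{2.1}$$

**2.3. Best responses and equilibrium.** Given $(w,v_0)$, let $V_t\in\mathbb R^\Theta$ be the optimal expected discounted payoffs after a history. The *best response* $b(w,v_0)$ is the plan that, for each type and history, maximizes the Bellman expression
$$H_{\theta t}(a,V_t)=\int H_\theta(a;w_{ct},v_{ct},V_t)\,d\mu(c).$$

Write $M_\theta(a)=H_\theta(a;\alpha^*,v^*,V^*)$. The triple $(\alpha^*,v^*,V^*)$ is a *stationary equilibrium* if $G(\alpha^*,v^*;\alpha^*,v^*)=0$ and $rV^*(\theta)=M_\theta(\alpha^*(\theta))=\max M_\theta$ for each $\theta$. All type distributions are taken in $v^*+\Phi$.

At the equilibrium, let $\Gamma^*:\Phi\to\Phi$ be the derivative of $G$ in $v$. Let $\Gamma:\Phi\to\Phi$ be its derivative when $v$ and $v'$ move together. A matrix is *stable* if its eigenvalues have negative real parts. The equilibrium is *regular* if:

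1. $v^*$ has full support and each $\alpha^*(\theta)$ is interior;
2. $M_\theta''(\alpha^*(\theta))$ is negative definite, and the supremum of $M_\theta$ outside any neighborhood of $\alpha^*(\theta)$ is below its maximum;
3. $\Gamma^*$ and $\Gamma$ are stable.

The Hessian condition and the stability of the two operators are the hypotheses of Theorem 2 in Pęski and Szentes (2013).

**2.4. Revision dynamics.** Agents revise independently at rate $\lambda>0$, and cohorts are subdivided by their revision dates. Let $w^\tau$ be the profile held at date $\tau$. An agent who revises at $\tau$ adopts $b^\tau=b(w^\tau,v_0)$ at all histories of length at least $\tau$. Her plan at shorter histories is unchanged and records her past play.

A best response after a history depends only on plans at its predecessors and continuations. Hence this definition describes the dynamic along all signal paths at once. Appendix B shows that it is well defined near a regular equilibrium.

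The *distance* after a history $h$ of length $\tau$ is $\|w^\tau|_h-\alpha^*\|+\|v_\tau-v^*\|$, where $w^\tau|_h$ is the continuation profile. Let $d(\tau)$ be its supremum over such histories.

The equilibrium is *$\lambda$-stable under $Z$* if $d(\tau)\to0$ whenever $d(0)$ is small enough. It is *$\lambda$-unstable under $Z$* if there are $\eta>0$ and arbitrarily small initial perturbations from which the distance reaches $\eta$ along **every** path of the signal. Instability therefore cannot be an artifact of unlikely histories.

## 3. Example

**3.1. A market with a bandwagon.** Let $\Theta=\{-1,1\}$, $A=[-1,1]^2$ and $\beta>1$. Type $\theta$ switches at rate $1-\theta a_2/2$, and
$$g(a,\theta,b,\phi)=-\tfrac12|a|^2+\beta\,\big(a_1-a_2+(r+4)\theta\big)\big(b_1+b_2-(r+4)\phi\big).$$
If $x$ is the average action and $m$ the average type, the flow payoff is
$$-\tfrac12|a|^2+y\,\big(a_1-a_2+(r+4)\theta\big),\qquad y=\beta\big(x_1+x_2-(r+4)m\big).$$

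We read $y$ as a price that rises with excess demand. The type is a capacity whose output sells at this price, and $a_2$ is investment bought at this price. The action $a_1$ is a bandwagon demand that rises with the price.

The expected drift of the type is $-2\theta+a_2$, so $\dot m=-2m+x_2$. The value is affine in the type, with slope $q_t$. Both types have the best response
$$a_1=[y_t],\qquad a_2=[q_t-y_t],\qquad q_t=(r+4)E_t\int_0^\infty e^{-(r+2)s}y_{t+s}\,ds,\tag{3.1}$$
where brackets denote truncation to $[-1,1]$.

**Proposition 1.** *The game has a unique stationary equilibrium. It is regular, and every eigenvalue of every $K(\omega)$ equals $-1$. Let $Z$ switch between $-1$ and $1$ at rate $1$. For every $\lambda>0$ and $\epsilon\in(0,1]$, the dynamic that starts from $v^*$ and the common plan $(\epsilon Z_t,0)$ converges to the equilibrium plan $(Z_t,0)$.*

The next two subsections prove the Proposition.

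**3.2. Sine waves.** Let $\zeta(p)=(2+p)/(r+2-p)$. Without truncation, the price path $e^{pt}$ induces the investment $\zeta(p)e^{pt}$. The investment path $x_2=e^{pt}$ gives $x_2-(r+4)m=-e^{pt}/\zeta(p)$.

A stationary price therefore solves $y=\beta([y]-[\zeta(0)y]/\zeta(0))$. Since $0<\zeta(0)<1$, the right side is zero or has the sign opposite to $y$. Hence $y=0$, $\alpha^*=0$, and $v^*$ is uniform. Regularity holds with $M_\theta(a)=-|a|^2/2$ and $\Gamma=\Gamma^*=-2$.

The best response multiplies the amplitude of a wave $e^{pt}$, $p=i\omega$, by
$$B(p)=\beta\begin{pmatrix}1\\ \zeta(p)\end{pmatrix}\begin{pmatrix}1&-1/\zeta(p)\end{pmatrix},\tag{3.2}$$
and $B(p)^2=0$. Perturbations that average to zero across types have no first-order effect. Thus $K(\omega)$, the response matrix minus the identity, has only the eigenvalue $-1$. At each frequency, the producers' net supply exactly offsets the bandwagon demand.

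**3.3. Sunspots.** Suppose that nobody has invested and that the average plan for the future is $(sZ_t,0)$, with $s>0$. Then $m=0$ and $y_t=\beta sZ_t$. Because $E_tZ_{t+u}=e^{-2u}Z_t$, formula (3.1) gives $q_t=y_t$. The price is expected to fade just fast enough that investment does not pay.

The best response is therefore $(\min(\beta s,1)Z_t,0)$. Plans keep their form, and
$$\dot s=\lambda\big(\min(\beta s,1)-s\big),\qquad s(0)=\epsilon.$$
Hence $s\to1$, and from some date on every reviser chooses $(Z_t,0)$. This plan is a best response to itself. ∎

## 4. Constants

**4.1. Best responses.** Fix a regular equilibrium, and evaluate all derivatives there. Let $D$ be the derivative of $G$ when $\alpha$ and $\alpha'$ move together. Let $(N_0,N_1,Q)$ be the derivatives of $(\max_aH_\theta)_\theta$ in $(\alpha,v,V)$, and let $(B_0,B_1,B_2)$ be those of the maximizer. The matrix $Q$ is the generator of an agent's type.

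Put $x=\int(w_c-\alpha^*)d\mu$ and $m_0=\int(v_{c0}-v^*)d\mu$. Appendix B shows that $b-\alpha^*$ is, to first order, $B_0x+B_1m+B_2q$, where
$$\dot m=\Gamma m+Dx,\qquad q_t=E_t\int_0^\infty e^{-(r-Q)s}(N_0x+N_1m)_{t+s}\,ds.\tag{4.1}$$
Define
$$B(p)=B_0+B_1(p-\Gamma)^{-1}D+B_2(r-p-Q)^{-1}\big(N_0+N_1(p-\Gamma)^{-1}D\big),$$
$$K(\omega)=B(i\omega)-I.$$

This is the family of Pęski and Szentes, with frequency measured in radians. (Their formula (6.1) gives the frequency the same sign in both resolvents. The kernel in their Lemma 12 yields opposite signs, as here.) The equilibrium *passes the sine wave test* if, for some $\gamma_0>0$, all eigenvalues of all $K(\omega)$ have real parts at most $-\gamma_0$.

The term $B_2q$ depends only on the restriction of $q$ to $\Phi$, and $Q$ acts on such restrictions as the transpose of $\Gamma^*$. Hence $B$ has no poles in the strip $0\le\operatorname{Re}p\le r$.

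**4.2. News.** Write $K(\omega)=K_\infty+\int\kappa(u)e^{-i\omega u}du$, with $\kappa$ exponentially decaying. On $L^2(\mathbb R_+;\mathcal A^{\mathbb C})$, define
$$(W\psi)(t)=K_\infty\psi(t)+\int_0^\infty\kappa(t-u)\psi(u)\,du .$$
If the population reacts to a surprise by $\psi(t)$ after a delay $t$, the best reaction is $\psi+W\psi$. We call the eigenvalues of $W$ *news eigenvalues*.

**4.3. Definiteness.** We measure deviations by the payoff losses they cause, using the inner product
$$\langle\alpha,\alpha'\rangle=-\sum_\theta v^*(\theta)\,\alpha(\theta)\cdot M_\theta''(\alpha^*(\theta))\,\overline{\alpha'(\theta)}.$$
Adjoints and unitary equivalence refer to this product. Let
$$\nu=\sup_\omega\ \max_{|e|=1}\ \operatorname{Re}\langle K(\omega)e,e\rangle .$$
The inequality $\nu<0$ says that, when the population follows a small sine wave, an agent loses on average by enlarging her own oscillation. It is a frequency-wise version of the negative definiteness used in static models by Arrow and McManus (1958) and Hofbauer and Sandholm (2009).

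## 5. Stability of stationary equilibria under a public signal

**Theorem 1.** *Suppose that a regular stationary equilibrium passes the sine wave test. There exists $\lambda^*>0$ such that, for each $\lambda<\lambda^*$:*

1. *if all news eigenvalues have negative real parts, the equilibrium is $\lambda$-stable under every signal;*
2. *if some news eigenvalue has a positive real part, the equilibrium is $\lambda$-unstable under every nontrivial signal.*

Outside the borderline case, the number of states and the persistence of a nontrivial signal are irrelevant. Without a signal, the sine wave test alone suffices for small $\lambda$. This is the result of Pęski and Szentes, and Appendix C.2 derives it under our assumptions.

In the example, $\psi(t)=(e^{-2t},0)$ has news eigenvalue $\beta-1$. The instability there does not come from local indeterminacy. Appendix C.4 shows that no other equilibrium starting from $v^*$, with or without sunspots, lies near the stationary one.

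**5.1. Sketch of the proof.** Away from the news eigenvalues, $z-K$ factors into an invertible forward-looking part and an invertible backward-looking part. By the law of iterated expectations, the same factors invert the corresponding operator on contingent plans. This bounds the dynamic in which every date can be revised. Freezing the past creates an error near the current date, and with rare revisions calendar time outruns that error.

For instability, we attach a copy of an eigenfunction to each innovation in the signal. The reactions planned for future innovations then grow exponentially.

## 6. Limits of frequency-by-frequency tests

A regular equilibrium of another game, with matrices $\widetilde K$, is a *twin* of the given equilibrium if the two games have the same discount rate and, for some $j\ge0$,
$$\widetilde K(\omega)\ \text{ is unitarily equivalent to }\ K(\omega)\oplus(-I_j)\quad\text{for every }\omega .$$
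At a given frequency, the added block consists of deviations that neither provoke nor receive a response. Twins of an equilibrium that passes the sine wave test also pass it.

**Theorem 2.** *Suppose that a regular stationary equilibrium passes the sine wave test.*

1. *If $\nu<0$, the equilibrium and each of its twins are $\lambda$-stable under every signal for all sufficiently small $\lambda$.*
2. *If $\nu>0$, some twin is $\lambda$-unstable under every nontrivial signal for every $\lambda>0$. For any $\nu'\in(0,\nu)$, this twin can be chosen to have a news eigenvalue with real part above $\nu'$. No twin has one with real part above $\nu$.*

If the matrices are normal, as in the matching pennies example of Pęski and Szentes, then $\nu<0$ is the same as the sine wave test. Their conclusion then survives. In general, even ideal eigenvalues add nothing to the elementary contraction condition, except possibly at its boundary.

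**Corollary 1.** *A regular equilibrium with $\sup_\omega\|K(\omega)+I\|<1$ is $\lambda$-stable under every signal for small $\lambda$. For each $\beta>1$ and $r>0$, there is a regular equilibrium such that every $K(\omega)+I$ is nilpotent and has norm $\beta$, and which is $\lambda$-unstable under every nontrivial signal for every $\lambda>0$.*

*Proof.* The first hypothesis gives $\nu<0$, and hence also the sine wave test. For the second claim, take one type, let $A$ be the unit ball of $\mathbb R^d$, and let $g=-|a|^2/2+\beta\sum_{j<d}a_jb_{j+1}$. Then $K+I$ is $\beta$ times a nilpotent shift. A vector with equal coordinates shows that $\nu\ge\beta(1-1/d)-1$, which is positive for large $d$. Apply Theorem 2. ∎

**6.1. Sketch of the proof.** Choose $\omega_0$ and a unit vector $e$ such that $z_0=\langle K(\omega_0)e,e\rangle$ has a positive real part. A wave in direction $e$ reinforces itself, and it is kept in check only by responses in other directions.

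A frequency-dependent unitary change of basis gives this wave a head start after a surprise. The responses that would check it would now have to precede the news. This creates a news eigenvalue near $z_0$. We then adjust the change of basis to fit the discount rate, and we realize the resulting matrices in a game whose types are the vertices of a polytope.

## 7. Conclusions

The sine wave test certifies stability against disturbances that are foreseen. It does not certify stability against reactions to public news, at any revision rate. To obtain that guarantee, one can require negative definiteness or examine how the matrices at different frequencies fit together. We leave open the borderline cases, private signals, and learning rules that regress past play on the signal.

## Appendix A. Mathematical preliminaries

The constant $C$ may change from line to line. Before Appendix C.3, no constant depends on the signal or its initial state. Equations in the revision date $\tau$ are understood in integral form, history by history.

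A *symbol* is a matrix function $S(\omega)=S_\infty+\int k(u)e^{-i\omega u}du$ with $k$ integrable. It is *backward* if $k$ vanishes on $u<0$, and *forward* if $k$ vanishes on $u>0$. Define $W_S$ as in Section 4.2. For a bounded measurable function $x$ of histories, let
$$(\mathcal T_Sx)_t=S_\infty x_t+E_t\int_0^\infty k(t-u)x_u\,du.$$
Then $\|W_S\|\le\sup_\omega\|S(\omega)\|$ and $\|\mathcal T_S\|\le\|S_\infty\|+\|k\|_{L^1}$. Moreover,
$$\mathcal T_{SS'}=\mathcal T_S\mathcal T_{S'}\quad\text{if $S$ is forward or $S'$ is backward.}\tag{A.1}$$
Indeed, $\mathcal T_S$ extends $x$ by zero to negative dates, convolves along the signal path, and applies $E_t$. If $S'$ is backward, its convolution is already adapted and vanishes at negative dates. If $S$ is forward, it uses only dates $u\ge t$, and $E_tE_u=E_t$. We write $\mathcal K=\mathcal T_K$.

**Theorem** (Gohberg and Krein, 1960). *Let $S$ be a square symbol that is invertible at every $\omega\in\mathbb R\cup\{\infty\}$. Then $W_S$ is Fredholm, and its kernel in $L^2$ is contained in $L^1$. If $W_S$ is invertible, then $S=S_fS_b$, where $S_f^{\pm1}$ are forward symbols and $S_b^{\pm1}$ are backward symbols.*

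**Lemma 1.** *Suppose that the sine wave test holds. In $\operatorname{Re}z>-\gamma_0$, the spectrum of $W$ is a discrete set of eigenvalues. Their eigenfunctions are absolutely continuous, with $\psi,\psi'\in L^1$. If $\rho'>-\gamma_0$ exceeds the real part of every news eigenvalue, then $\|e^{s\mathcal K}\|\le Ce^{\rho's}$ for $s\ge0$.*

*Proof.* On this half-plane, $z-W$ is Fredholm, and it is invertible for large $z$. The analytic Fredholm theorem gives the first claim. An eigenfunction is integrable and satisfies $\psi=(z-K_\infty)^{-1}(\kappa*\psi)$ on $\mathbb R_+$. Since $\kappa$ has bounded variation, $\psi'\in L^1$.

At any other $z$ in the half-plane, write $z-K=S_fS_b$. By (A.1), $z-\mathcal K$ has the inverse $\mathcal T_{S_b^{-1}}\mathcal T_{S_f^{-1}}$, whose norm has a bound independent of the signal. A Neumann series makes the bound locally uniform in $z$. Now integrate $e^{sz}(z-\mathcal K)^{-1}$ around the boundary of the intersection of a large disc with $\{\operatorname{Re}z\le\rho'\}$. ∎

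## Appendix B. Linear approximation to the best response

By (A.1), the linear response defined by (4.1) equals $(\mathcal T_Bx)_t+J(t)m_0$, for a deterministic and exponentially decaying matrix function $J$. Fix $\chi>0$ such that $e^{\Gamma t}$, $e^{\Gamma^*t}$, $J(t)$ and $\kappa(\pm t)$ are $O(e^{-2\chi t})$ for $t\ge0$.

**Lemma 2.** *If $\delta=\|w-\alpha^*\|+\|v_0-v^*\|$ is small enough, the best response exists, is unique, and satisfies*
$$\|b(w,v_0)-\alpha^*-\mathcal T_Bx-Jm_0\|\le C\delta^2 .$$
*On this neighborhood, $b$ is Lipschitz in $w$ when plans are weighted by $e^{-rt/2}$.*

*Proof. Step 1: types.* Fix a signal path, and let $|\cdot|_2$ be the $L^2(\mu)$ norm. Put $u_{ct}=v_{ct}-v^*$ and $\bar u_t=\int u_{ct}d\mu$. The map $G$ is Lipschitz in actions and bilinear in distributions. Hence
$$\dot u_{ct}=\Gamma^*(u_{ct}-\bar u_t)+\Gamma\bar u_t$$
up to an error of norm $O(|w_t-\alpha^*|_2+|u_t|_2^2)$. The linear part acts as $\Gamma^*$ on mean-zero profiles and as $\Gamma$ on constant profiles. Therefore
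$$|u_t|_2\le Ce^{-2\chi t}|u_0|_2+C\int_0^te^{-2\chi(t-s)}\big(|w_s-\alpha^*|_2+|u_s|_2^2\big)ds.\tag{B.1}$$
For small $\delta$, continuity gives $|u_t|_2\le C\delta$ for all $t$.

Next, average (2.1) over $c$. By Taylor's formula and the Cauchy–Schwarz inequality, $\bar u$ satisfies the first equation of (4.1) up to a quadratic error. Thus
$$|\bar u_t-m_t|\le C\int_0^te^{-2\chi(t-s)}\big(|w_s-\alpha^*|_2+|u_s|_2\big)^2ds.\tag{B.2}$$

*Step 2: values.* Let $\Lambda$ bound the total switching rates, and consider
$$V_t(\theta)=E_t\int_0^\infty e^{-(r+\Lambda)s}\Big[\sup_aH_{\theta,t+s}(a,V_{t+s})+\Lambda V_{t+s}(\theta)\Big]ds.\tag{B.3}$$
The right side is a monotone contraction with modulus $\Lambda/(r+\Lambda)$. The payoff of any plan solves the same equation with the plan's action in place of the supremum. Hence the fixed point bounds all payoffs, and a plan that attains the suprema achieves it. Since $V^*$ solves (B.3) up to $O(\delta)$, we have $\|V-V^*\|\le C\delta$.

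As a function of $a$, the difference $H_{\theta t}(a,V_t)-M_\theta(a)$ is $O(\delta)$ in the $C^2$ norm. Up to $O(\delta^2)$ in the $C^1$ norm, it equals its linear part in $(x_t,\bar u_t,V_t-V^*)$. By regularity, the maximizer is unique and within $O(\delta)$ of $\alpha^*(\theta)$. Expanding the first-order condition and the maximum, and using (B.2), gives
$$b_t-\alpha^*=B_0x_t+B_1m_t+B_2(V_t-V^*)+O(\delta^2),$$
$$(\max_aH_{\theta t})_\theta=rV^*+N_0x_t+N_1m_t+Q(V_t-V^*)+O(\delta^2).$$
Insert the second expansion in (B.3). Up to $O(\delta^2)$, the difference $V-V^*$ is a fixed point of an affine contraction whose exact fixed point is $q$ from (4.1). Thus $V-V^*=q+O(\delta^2)$, which proves the estimate.

*Step 3: Lipschitz property.* Let $\Delta$ denote differences between two profiles with the same $v_0$. Take suprema over histories with weight $e^{-rt/2}$. Each $\Delta u_c$ solves a forced Kolmogorov equation, whose homogeneous flow does not expand the $\ell^1$ norm. Its average solves a forced equation with matrix $\Gamma$. These give, respectively,
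$$\|\Delta u\|\le C(\|\Delta w\|+\|\Delta\bar u\|+\delta\|\Delta u\|),\qquad\|\Delta\bar u\|\le C(\|\Delta w\|+\delta\|\Delta u\|).$$
Hence $\|\Delta u\|\le C\|\Delta w\|$. The map in (B.3) is also a contraction in the weighted norm, so $\|\Delta V\|\le C\|\Delta w\|$. Strong concavity near $\alpha^*$ gives the same bound for $\Delta b$. ∎

*Existence of the dynamic.* Let $\lambda\le1$, and let $d(0)$ be small. A family $(b^\sigma)_{\sigma\le s_0}$ determines profiles $w^\tau$ with
$$\|w^\tau-\alpha^*\|^2\le\|w^0-\alpha^*\|^2+s_0\sup_\sigma\|b^\sigma-\alpha^*\|^2 .$$
In the weighted norm, $\|\Delta w^\tau\|^2\le s_0\sup_\sigma\|\Delta b^\sigma\|^2$.

For a small fixed $s_0$, Lemma 2 shows that taking best responses preserves the families with $\sup_\sigma\|b^\sigma-\alpha^*\|\le Cd(0)$, and contracts them in the weighted norm. So the dynamic has a unique solution near the equilibrium on $[0,s_0]$, and there $d(\tau)\le C_1d(0)$. The construction can be restarted after each history as long as $d$ stays small. For $\lambda>1$, replace $s_0$ by $s_0/\lambda$.

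## Appendix C. Proof of Theorem 1

**C.1. Rare revisions.** Let $P_\tau$ set a function to zero at histories shorter than $\tau$. Put $x^\tau=\int(w^\tau_c-\alpha^*)d\mu$ and $R^\tau=b^\tau-\alpha^*-\mathcal T_Bx^\tau-Jm_0$. Then
$$\partial_\tau x^\tau=\lambda P_\tau\big(\mathcal Kx^\tau+Jm_0+R^\tau\big).\tag{C.1}$$
The next lemma uses the standard bootstrap from linear to nonlinear growth, as in Guo and Strauss (1995).

**Lemma 3.** *Let $\rho>-1/2$, and suppose that $\|e^{s\mathcal K}\|\le Ce^{\rho's}$ for some $\rho'<2\rho$. There are $\lambda^*,\epsilon_1>0$ with the following property. Suppose that $\lambda<\lambda^*$ and*
$$d(0)\le\delta,\qquad\|e^{s\mathcal K}x^0\|\le\delta e^{\rho s}\ \ (s\ge0),\qquad\delta\max(1,e^{\rho\lambda T})\le\epsilon_1 .$$
*Then the dynamic exists on $[0,T]$, where $d(\tau)\le C\delta e^{\rho\lambda\tau}$ and $\|P_\tau R^\tau\|\le C\delta^2e^{2\rho\lambda\tau}$.*

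*Proof.* The operator $\mathcal K$ is bounded, by some $k$, in the norm $\|x\|_\chi=\sup e^{\chi t}|x_t|$. Choose $\lambda^*\le1$ with $\lambda^*(k+|\rho|)\le\chi/2$.

Suppose that $d(\tau)\le L\delta e^{\rho\lambda\tau}$ on $[0,\tau_1]\subseteq[0,T]$. We will choose $L$ first, and then $\epsilon_1\le L^{-2}$ small enough for Appendix B to apply. In the following four estimates, constants do not depend on $L$, and $\tau\le\tau_1$.

*Remainder.* Apply Lemma 2 to the continuation game after a history of length $\tau$. Its linear response starts from $\bar u_\tau$, whereas the one in the definition of $R^\tau$ starts from $m_\tau$. By (B.2),
$$\|P_\tau R^\tau\|\le Cd(\tau)^2+C\int_0^\tau e^{-2\chi(\tau-s)}d(s)^2ds\le CL^2\delta^2e^{2\rho\lambda\tau}\le C\delta e^{\rho\lambda\tau}.\tag{C.2}$$

*Average plans.* Let $\partial_\tau y^\tau=\lambda(\mathcal Ky^\tau+P_\tau R^\tau)$, with $y^0=x^0$. Variation of constants, (C.2) and $\rho'<2\rho$ give $\|y^\tau\|\le C\delta e^{\rho\lambda\tau}$. The difference $f=x-y$ starts at zero and satisfies
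$$\partial_\tau f^\tau=\lambda P_\tau\mathcal Kf^\tau+\lambda\big[P_\tau Jm_0-(I-P_\tau)\mathcal Ky^\tau\big].$$
The bracket has $\|\cdot\|_\chi$-norm at most $C\delta e^{(\chi+\rho\lambda)\tau}$. Solving the equation in that norm gives
$$\|f^\tau\|_\chi\le C\lambda\delta\int_0^\tau e^{\lambda k(\tau-\sigma)}e^{(\chi+\rho\lambda)\sigma}d\sigma\le C\delta e^{(\chi+\rho\lambda)\tau}.$$
Hence $\|P_\tau x^\tau\|\le C\delta e^{\rho\lambda\tau}$.

*Best responses.* For $t<\tau$ we have $x^\tau_t=x^t_t$, which is at most $C\delta e^{\rho\lambda t}$ in size. The decay of $\kappa$ and $J$, together with (C.2), gives $\|P_\tau(b^\tau-\alpha^*)\|\le C\delta e^{\rho\lambda\tau}$.

*Cohorts.* Conditioning on the last revision date and using $2\rho>-1$,
$$\|w^\tau|_h-\alpha^*\|^2\le e^{-\lambda\tau}\delta^2+\int_0^\tau\lambda e^{-\lambda(\tau-\sigma)}\|P_\sigma(b^\sigma-\alpha^*)\|^2d\sigma\le C\delta^2e^{2\rho\lambda\tau}.$$
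Together with (B.1), this yields $d(\tau)\le C_0\delta e^{\rho\lambda\tau}$.

Take $L=\max(1,C_0C_1e^{|\rho|s_0})$. By local existence, the assumed bound extends from $[0,\tau_1]$ to $[0,\min(\tau_1+s_0,T)]$. Induction from $\tau_1=0$, and then (C.2), complete the proof. ∎

**C.2. Stability.** Suppose that all news eigenvalues have negative real parts. By discreteness, Lemma 1 applies with some $\rho'\in(-1,0)$. Apply Lemma 3 with $\rho=\rho'/3$ and $\delta=Cd(0)$. Then $d(\tau)$ decays exponentially, which proves part 1.

For the trivial signal, extend $x$ by zero to negative dates and let $\mathcal K$ be convolution on the whole line. Equation (C.1) and the proof of Lemma 3 are unchanged. By Wiener's lemma, $(z-K)^{-1}$ is a symbol whenever $\operatorname{Re}z>-\gamma_0$. The required bound on $e^{s\mathcal K}$ then follows from the sine wave test alone.

**C.3. Instability.** Let $z$ be a news eigenvalue with the largest real part $\rho>0$. Choose an eigenfunction $\psi$ with $\operatorname{Re}\psi\ne0$. Label the states of the signal by distinct real numbers, and let $\ell(Z_t)$ be the expected drift of $Z_t$. Then
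$$\Xi_t=Z_t-Z_0-\int_0^t\ell(Z_u)\,du$$
is a martingale. Since the chain is nontrivial and irreducible, the predictable quadratic variation of $\Xi$ has a density bounded away from zero. Define
$$X_t=\int_0^t\psi(t-u)\,d\Xi_u=\psi(0)Z_t-\psi(t)Z_0+\int_0^t\big[\psi'(t-u)Z_u-\psi(t-u)\ell(Z_u)\big]du .$$
By Lemma 1, $X$ is bounded. Since $E_tX_s=\int_0^{\min(t,s)}\psi(s-u)\,d\Xi_u$, Fubini's theorem gives
$$(\mathcal KX)_t=\int_0^t(W\psi)(t-u)\,d\Xi_u=zX_t .$$

Fix a small $\eta_0>0$. For large $T$, start from $v^*$ and the common plan $\alpha^*+x^0$, where
$$x^0=\eta_0\operatorname{Re}\big(e^{-\lambda zT}X\big).\tag{C.3}$$
This perturbation tends to zero as $T\to\infty$. Lemma 3 applies on $[0,T]$, with $\rho'=3\rho/2$ and $\delta=\eta_0e^{-\rho\lambda T}\|X\|$.

Let $(\Pi x)_t=x_t-E_Tx_t$ for $t\ge T$, and $(\Pi x)_t=0$ for $t<T$. Thus $\Pi x$ is the part of a plan that reacts to news after $T$. By iterated expectations, $\Pi$ commutes with $\mathcal K$. Also, $\Pi P_\tau=\Pi$ for $\tau\le T$. Hence (C.1) gives
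$$\partial_\tau\Pi x^\tau=\lambda\mathcal K\Pi x^\tau+\lambda\Pi R^\tau,\qquad\tau\le T.\tag{C.4}$$
By Lemma 3 and variation of constants,
$$\|\Pi x^T-\eta_0\operatorname{Re}\Pi X\|\le C\int_0^T\lambda e^{\frac32\rho\lambda(T-\tau)}\eta_0^2e^{-2\rho\lambda(T-\tau)}d\tau\le C\eta_0^2 .$$

Given any history $h$ of length $T$, the variance of $\operatorname{Re}X_{T+t}$ is at least a fixed positive multiple of $\int_0^t|\operatorname{Re}\psi|^2$. So the supremum of $|\operatorname{Re}\Pi X|$ over the continuations of $h$ is at least some $c_0>0$, independent of $h$ and $T$. On these continuations, $|\Pi x^T|$ is at most twice the distance after $h$.

For small $\eta_0$, the distance after every such $h$ is therefore at least $c_0\eta_0/4$. This proves part 2. ∎

**C.4. Local uniqueness in the example.** Write (3.2) as $\beta S_1S_2$, where the column $S_1$ is forward and the row $S_2$ is backward. By (A.1), $\mathcal T_\zeta\mathcal T_{1/\zeta}=I$. Hence $\mathcal T_{S_2}\mathcal T_{S_1}=I-\mathcal T_{1/\zeta}\mathcal T_\zeta$ is idempotent, and $\mathcal T_B^3=\beta\mathcal T_B^2$.

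Since $\beta\ne1$, the operator $\mathcal K=\mathcal T_B-I$ is invertible. If $\alpha^*+x$ is a nearby plan that is a best response to itself from $v^*$, Lemma 2 gives $\|x\|\le C\|x\|^2$. So $x=0$.

## Appendix D. Proof of Theorem 2

By Plancherel's theorem, $\operatorname{Re}\langle W\psi,\psi\rangle\le\nu\|\psi\|^2$. The same holds for a twin, with $\max(\nu,-1)$ in place of $\nu$. This proves the last sentence of the Theorem and, with Theorem 1, part 1. It remains to construct the unstable twin.

Call a square matrix function of $p$ *admissible* if it is rational with real coefficients, bounded at infinity, and has no poles in $0\le\operatorname{Re}p\le r$. Identify $\mathcal A$ with $\mathbb R^n$ through an orthonormal basis. Then $B$ is admissible.

**D.1. Changing the basis.** The function $U$ below is a Blaschke matrix. Lippi and Reichlin (1994) use such matrices to change impulse responses without changing a spectral density.

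**Lemma 4.** *Under the sine wave test, let $0<\nu'<\nu$. There is an admissible $\widetilde B$ such that $\widetilde B(i\omega)$ is unitarily equivalent to $B(i\omega)\oplus0$ for every $\omega$, and $W_{\widetilde B}-I$ has an eigenvalue with real part above $\nu'$.*

*Proof.* Since $K$ is continuous and $K(-\omega)=\overline{K(\omega)}$, there are $\omega_0>0$ and a unit vector $e$ such that $z_0=\langle K(\omega_0)e,e\rangle$ has real part above $\nu'$. Let
$$W^0=W\oplus\operatorname{diag}(z_0,\bar z_0)\oplus(-I),$$
where the last summand acts on $L^2(\mathbb R_+;\mathbb C^{2n})$.

By Lemma 1, some small circle around $z_0$ lies in $\operatorname{Re}z>\nu'$ and avoids the spectrum of $W^0$. By continuity of the Riesz projection, every operator close enough to $W^0$ has spectrum inside this circle. We make $W_{\widetilde B}-I$ unitarily equivalent to such an operator.

*Step 1: adding one wave from the past.* For $\delta>0$, let
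$$f(t)=\sqrt{2\delta}\,\exp\big((\delta+i\omega_0)t\big)\,\mathbf 1_{t<0}\;e,\qquad\mathcal N=\operatorname{span}\{f,\bar f\}.$$
Let $\widehat K$ be convolution on $L^2(\mathbb R)$ with symbol $K$. Write $L^2_+$ for the functions supported on $\mathbb R_+$.

As $\delta\to0$, the Fourier transform of the unit vector $f$ concentrates at $\omega_0$. Hence
$$\|\widehat Kf-K(\omega_0)f\|\to0,\qquad\|\widehat K^*f-K(\omega_0)^*f\|\to0 .$$
For any constant matrix $S$, the function $Sf$ is orthogonal to $L^2_+$, and $\langle Sf,\bar f\rangle=O(\delta)$. The conjugate statements hold for $\bar f$. After orthonormalizing $f$ and $\bar f$, the compression of $\widehat K$ to $L^2_+\oplus\mathcal N$ therefore converges in norm to $W\oplus\operatorname{diag}(z_0,\bar z_0)$. Fix a small $\delta$.

*Step 2: moving the wave past date zero.* Choose a real orthonormal basis of $\mathcal N$. On $t<0$, write its elements as the columns of $Le^{Ft}$, where $L$ is a real $n\times2$ matrix and $F$ is real with eigenvalues $\delta\pm i\omega_0$. Integrating the derivative of $e^{F^\top t}L^\top Le^{Ft}$ over $t<0$ gives $F+F^\top=L^\top L$. Put
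$$U(p)=I+L(p-F)^{-1}L^\top .$$
Then
$$U(-p)^\top U(p)=I+L(-p-F^\top)^{-1}\big(L^\top L-F-F^\top\big)(p-F)^{-1}L^\top=I,$$
so $U(i\omega)$ is unitary. Its convolution operator is
$$(\widehat Ux)(t)=x(t)-L\int_t^\infty e^{F(t-u)}L^\top x(u)\,du .$$

We claim that $\widehat UL^2_+=L^2_+\oplus\mathcal N$. The formula gives one inclusion. The inverse $\widehat U^*$ is backward, so the image contains $L^2_+$. For $j\in\mathbb C^2$, the function $x(u)=Le^{-F^\top u}j\,\mathbf 1_{u\ge0}$ is mapped to a function equal to $-Le^{Ft}j$ on $t<0$. This proves the claim.

Consequently, $W_{U^*KU}$ is unitarily equivalent to the compression in Step 1.

*Step 3: moving the poles.* The poles of $U$ may lie in the forbidden strip. Put $\xi=(r+1-p)/(r+1+p)$, which maps the extended imaginary axis onto the unit circle. Let $Y_0$ be a Fejér mean of $U$, viewed as a function of $\xi$. It is a Laurent polynomial with real coefficients and norm at most one, and it can be taken uniformly close to $U$.

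The matrix Fejér–Riesz theorem (Rosenblum, 1968) states that a Laurent polynomial which is positive semidefinite on the unit circle equals $PP^*$ there, for some square matrix polynomial $P$. Apply it to $I-Y_0Y_0^*$, and write $P=Y_1+iY_2$, where $Y_1,Y_2$ have real coefficients. Comparing real parts of coefficients gives
$$Y_0Y_0^*+Y_1Y_1^*+Y_2Y_2^*=I .$$
Thus $Y=(Y_0\ Y_1\ Y_2)$ satisfies $YY^*=I$ and is uniformly close to $(U\ 0\ 0)$. As a function of $p$, it has poles only at $\pm(r+1)$. Define
$$\widetilde B(p)=Y(-p)^\top B(p)\,Y(p).$$

This function is admissible. Since $Y(i\omega)^*$ is an isometry, $\widetilde B(i\omega)$ is unitarily equivalent to $B(i\omega)\oplus0$. Moreover, $\widetilde B$ is uniformly close to $U^*BU\oplus0$. Hence $W_{\widetilde B}-I$ is unitarily equivalent to an operator as close to $W^0$ as we wish, and it has spectrum inside the circle. The family $\widetilde B(i\omega)-I$ passes the sine wave test, so by Lemma 1 this spectrum consists of eigenvalues. ∎

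**D.2. Realizing the matrices in a game.** We use an invariant polytope, a device from positive realization theory (see Benvenuti and Farina, 2004).

**Lemma 5.** *For every admissible $\widetilde B$, there is a game with discount rate $r$ and a regular equilibrium $\alpha^*=0$ whose response matrix is $\widetilde B\oplus0$. The first summand acts on the generalized actions that do not depend on the type. If the population starts at $v^*$ and uses type-independent plans with average $x$, the best response is the pointwise projection of $\mathcal T_{\widetilde B}x$ onto $A$.*

*Proof.* Separate the poles on the two sides of the strip to write
$$\widetilde B(p)=B_\infty+L_1(p-F_1)^{-1}G_1+G_2^\top(r-p-F_2^\top)^{-1}L_2,$$
with real matrices and stable $F_1,F_2$. Let $F=\operatorname{diag}(F_1,F_2)$, and let $\bar G$ stack $G_1$ above $G_2$.

*Types.* Types will be vectors $\theta=(\theta_1,\theta_2)$ in the space on which $F$ acts. By Lyapunov's theorem, there are a Euclidean norm and $h>0$ with $\|I+hF\|<1$. Let $\Theta$ be a finite subset of the unit sphere whose convex hull contains the closed ball of radius $\|I+hF\|$ in its interior. Then
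$$(I+hF)\theta=\sum_{\theta'}\pi(\theta'|\theta)\,\theta'$$
for some strictly positive probability weights $\pi(\cdot|\theta)$.

Since $\Theta$ spans the space affinely, there are linear functions $l_{\theta'}(a)$ with $\sum l_{\theta'}(a)=0$ and $\sum l_{\theta'}(a)\theta'=\bar Ga$. Let the rate from $\theta$ to $\theta'\ne\theta$ be $\pi(\theta'|\theta)/h+l_{\theta'}(a)$. Let $A$ be a closed ball around zero on which all these rates are positive. The expected drift of the type is then exactly $F\theta+\bar Ga$.

*Payoffs.* Let
$$g(a,\theta,b,\phi)=-\tfrac12|a|^2+a\cdot(B_\infty b+L_1\phi_1)+\theta_2\cdot L_2b .$$
Write $\bar x$ for the population's average action and $\bar\theta_1$ for its average $\theta_1$. Then $d\bar\theta_1/dt=F_1\bar\theta_1+G_1\bar x$. The Bellman equation is solved by a type-independent term plus $q_t\cdot\theta_2$, where
$$q_t=E_t\int_0^\infty e^{-(r-F_2^\top)s}L_2\bar x_{t+s}\,ds .$$
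Every type's best response is the projection onto $A$ of $B_\infty\bar x+L_1\bar\theta_1+G_2^\top q$.

*Equilibrium.* At $a=0$ the chain is irreducible. Its invariant distribution $v^*$ has full support, and it has mean zero because $F$ is invertible. Hence $(0,v^*,0)$ is a stationary equilibrium. It is regular: $M_\theta(a)=-|a|^2/2$, and $\Gamma=\Gamma^*$ is an irreducible generator acting on vectors with zero sum.

To first order, $\bar x=\sum_\theta v^*(\theta)x(\theta)$. In the inner product of Section 4.3, this is the orthogonal projection onto type-independent actions. The response matrix is therefore $\widetilde B\oplus0$. ∎

**D.3. Instability at every revision rate.** Lemmas 4 and 5 give a twin with a news eigenvalue $z$ such that $\operatorname{Re}z>\nu'$. Its eigenfunction is type-independent. Fix any $\lambda>0$ and any nontrivial signal, and define $X$, $\Pi$ and $c_0$ as in Appendix C.3.

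Starting from $v^*$ and a type-independent plan, the average plan solves the globally Lipschitz equation
$$\partial_\tau x^\tau=\lambda P_\tau\big(\operatorname{proj}_A(\mathcal T_{\widetilde B}x^\tau)-x^\tau\big).$$
After any history, the unprojected response is a bounded linear function of the continuation plan and the current average type. So there is $\eta>0$ such that, whenever the distance after a history is below $\eta$, the projection is inactive at all its continuations.

Use the perturbation (C.3) with $\eta_0=3\eta/c_0$. It is feasible and arbitrarily small for large $T$. Suppose that along some signal path the distance stays below $\eta$ through date $T$, and let $h$ be that path's history at $T$.

At the continuations of $h$, equation (C.4) then holds with $R^\tau=0$ for all $\tau\le T$. Since $\Pi x^\tau$ vanishes before $T$, this is a closed linear equation on those continuations. It gives $\Pi x^T=\eta_0\operatorname{Re}\Pi X$ there. The distance after $h$ is thus at least $c_0\eta_0/2>\eta$, a contradiction. Hence the distance reaches $\eta$ along every path. ∎
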